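# Predicting Cascades on Trees, Doubled Paths and Doubled Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of deciding whether a given neuron fires at a given time in the threshold-two signal flow graphs of Dolores-Cuenca et al., with integer delays written in binary. Their algorithm for paths with unit delays is quadratic in the worst case. We give an algorithm that is nearly linear on every oriented tree. On an acyclic network of size $N$ with $r$ edges beyond a spanning forest, its cost is $2^rN$ times a polynomial in $r$, $\log N$ and the bit length. We then show that the improvement ends when consecutive neurons may be joined by two edges. On such doubled paths the problem is PSPACE-complete. With at most $\gamma\log_2N$ doubled edges, for a fixed rational $\gamma>0$, our exponent $1+\gamma$ is optimal for listing firing times as arithmetic progressions. It is also optimal for the decision problem, unless satisfiability of formulas of sublinear depth can be decided exponentially faster than by exhaustive search. Finally, there is one fixed doubled cycle on which the problem is EXPTIME-complete and unconditionally requires exponential time.

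## 1. Introduction

A polychrony group is a pattern of spikes held together by the delays of a network [2]. Dolores-Cuenca et al. [1] introduced chinampas as a combinatorial model of such patterns, in which a neuron fires when it is stimulated or when two signals reach it together. Their work is organized around two tasks:

- **Prediction:** given the stimuli, decide whether neuron $v$ fires at time $t$.
- **Reconstruction:** describe the firings that the stimuli produce.

For a path with unit delays and $m$ stimuli, they solve both tasks in time $O(m^2)$. They report that the code also handles trees, and they regard it as optimal relative to existing simulators. They propose networks with cycles as a further subject. We know of no later improvement of their bound.

In this paper, we determine how far the bound can be improved when arbitrary delays are allowed. The obstruction is a small change to the networks of [1]: a second edge between consecutive neurons. Table 1 summarizes the results.

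| Network | Upper bound | Lower bound |
|---|---|---|
| Path | $O(N\log N)$ | |
| Oriented tree | $O(N\log^2N)$ | |
| Path with at most $\gamma\log_2N$ doubled edges | $O(N^{1+\gamma}\log^2N)$ | Exponent $1+\gamma$: unconditional for reconstruction by progressions, conditional for prediction |
| Path with all edges doubled | Polynomial space | Prediction is PSPACE-hard |
| One fixed cycle with all edges doubled | Time $2^{O(B)}$ | Prediction is impossible in time $2^{o(m+B)}$ |

*Table 1. Here $N$ counts neurons, edges and stimuli, and $B$ is the bit length of delays and times. The first three upper bounds count the arithmetic operations used to find all firing times of one neuron, apart from one run of Euclid's algorithm per edge.*

Section 2 fixes the model and discusses related work. Section 3 contains the algorithm (Theorem 3.2). In Section 4, we compute with doubled paths and prove PSPACE-completeness (Theorem 4.3). Section 5 shows that the exponent of the algorithm is tight in the two senses above (Theorems 5.2 and 5.3). Section 6 constructs the doubled cycle (Theorem 6.4).

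## 2. Signal Flow Graphs with Delays

A **network** is a finite directed multigraph whose edges carry positive integer **labels**, the delays. We call its vertices **neurons**. Each neuron $v$ has exactly one self-edge, with label $a_v$. The **stimuli**, called primary vertices in [1], are finitely many pairs $(v,t)$ with $t\in\mathbb Z$. Neuron $v$ **fires** at time $t$ if one of the following holds:

- The pair $(v,t)$ is a stimulus.
- For at least two edges $u\to v$, the self-edge included, $u$ fires at time $t$ minus the label of that edge.

Nothing fires before the first stimulus, so the rule determines the set $A_v$ of firing times of $v$. As in Algorithm 4 of [1], the stimuli are arbitrary and need not form a single chinampa.

We write $m$ for the number of stimuli and $N$ for the total number of neurons, edges and stimuli. All labels and input times have at most $B$ bits. A network is **acyclic** if its only directed cycles are self-edges. Its **rank** $r$ is the number of non-self edges outside a spanning forest of the underlying undirected multigraph. Oriented trees have rank zero.

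A **doubled path** is a directed path in which some edges, possibly all, are replaced by two parallel edges. Its rank is the number of doubled edges. A **doubled cycle** is a directed cycle in which every edge is replaced in this way. Logarithms have base two, and algorithms are deterministic.

General spiking networks are known to be computationally powerful [3], and Sharma and Srivastava [4] prove PSPACE-hardness for the simulation of neural circuits. These results allow the wiring to be designed for the computation. Our hard networks are bare paths and cycles, with no inhibition and with threshold two everywhere, so the computation must be placed in the labels and stimuli.

The closest techniques come from counter systems. We use the subset-sum games of Fearnley and Jurdziński [5], which build on Travers [6]. We also lay the rows of a computation along a single time axis, as is done for countdown games [7, 8]. Other borrowed ideas are heavy children [9] and the encoding of truth assignments by residues [10].

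## 3. Runs and the Activation Algorithm

A **run of step $a$** is a finite progression $\{z,z+a,\dots,z+ja\}$, where $j\ge0$. A pyramid of [1] meets the column of each neuron in a run of step one. With arbitrary labels, consecutive neurons produce runs of different steps. The next lemma passes from one step to another without expanding the runs.

**Lemma 3.1.** *Let $U$ be given as a union of $k$ runs of step $a$, and let $a'\ge1$. For $k'$ given integers $z$, we can find the first term of each sequence $z,z+a',z+2a',\dots$ outside $U$ with $O((k+k')\log(k+k'+2))$ arithmetic operations and one run of the extended Euclidean algorithm on $a,a'$.*

*Proof.* Let $g=\gcd(a,a')$. Treat each residue class modulo $g$ separately and rescale it, so that the steps become the coprime numbers $p=a/g$ and $q=a'/g$. Every integer is uniquely $xq+yp$ with $0\le x<p$ and $y\in\mathbb Z$. The inverse of $q$ modulo $p$ gives these coordinates in $O(1)$ operations. We call $x$ the column and $y$ the row.

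A run of step $p$ is a vertical segment. After sorting, we merge overlapping segments in each column. Adding $q$ sends $(x,y)$ to $(x+1,y)$ when $x<p-1$, and sends $(p-1,y)$ to $(0,y+q)$. We need two procedures.

*Searching within a row.* Given a batch of points $(x,y)$, we find for each the first uncovered point of its row at or to the right of it, if there is one. Sweep the rows upward, stopping only at queries and ends of segments. Keep the covered columns as maximal intervals in a balanced search tree. Inserting or deleting a column changes $O(1)$ intervals, and a query takes one search. The sweep also finds the set $Y$ of completely covered rows, as a union of at most $k$ finite intervals.

*Skipping full rows.* Given a batch of rows $y$, we find for each the first term of $y,y+q,y+2q,\dots$ outside $Y$. Only $y\in Y$ needs work. Call the maximal intervals of $\mathbb Z\setminus Y$ gaps. The answer lies in the lowest gap above $y$ that meets the class of $y$ modulo $q$.

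Process gaps and queries from top to bottom. Maintain a partition of $\{0,\dots,q-1\}$ into intervals, each marked with the last processed gap that contains its residues. The top gap is infinite and marks every residue. Each later gap overwrites at most two intervals of residues, so it creates $O(1)$ parts. Each part is deleted at most once. Thus there are $O(k)$ search tree updates. One search finds the gap of a query, and one division finds the required row in it.

Now search within the row $y$ of each $z$. If this fails, skip full rows starting from $y+q$, and search the resulting row from column zero. That row is not full, so the search succeeds. These three batches have the stated cost. ∎

**Theorem 3.2.** *In an acyclic network of rank $r$, the firing times of a given neuron can be computed, as a union of disjoint runs, with*
$$O\big(2^rN(r+\log N)^2\big)$$
*arithmetic operations on integers of $O(B+r+\log N)$ bits, and at most one run of the extended Euclidean algorithm per edge. On a path with no doubled edges, $O(N\log N)$ operations and the same Euclidean computations give the firing times of all neurons.*

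*Proof.* We first unfold the network into a tree. Its nodes are the directed paths, without self-edges, that end at the given neuron. The children of a path are its extensions by one edge at the beginning. Each node inherits the stimuli and self-edge of its initial neuron, and therefore has the same firing times as that neuron.

Each neuron has at most $2^r$ copies. Indeed, suppose that two paths with the same ends use the same edges outside a spanning forest. Their symmetric difference is a subgraph of the forest with all degrees even, so it is empty. Hence the tree has at most $2^rN$ nodes and $m^*\le2^rm$ stimuli.

Shift the times at each node by the total label of its path to the root. All tree edges now have label zero. For a node $v$, let $U_v$ be the union of the firing sets of its children. Let $Z_v$ consist of its stimuli and the times at which at least two children fire. The firing rule becomes
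$$t\in A_v\iff t\in Z_v\ \text{ or }\ \big(t\in U_v\text{ and }t-a_v\in A_v\big).\tag{1}$$

Let $k_v$ and $m_v$ be the numbers of stimuli at $v$ and in its subtree. Since $A_v\setminus U_v$ consists of stimuli, induction gives $|A_v|\le m_v$. Choose a child $h$ with the largest $m_h$ and call it **heavy**. The other children are **light**, and $\ell_v$ denotes the sum of $m_c$ over the light children $c$. At a leaf, $A_v$ is the set of stimuli. We process the other nodes from the leaves upward.

**Algorithm 1** (one node $v$).

1. List and sort all firing times of the light children.
2. Test each listed time against the runs of $A_h$ by binary search. This determines $Z_v$, since a coincidence of two children involves a light one.
3. Write $U_v$ as a union of runs of step $a_h$, treating the listed times as runs with one element.
4. For every $z\in Z_v$, use Lemma 3.1 to find the least $j\ge1$ with $z+ja_v\notin U_v$. Record the run $\{z,\dots,z+(j-1)a_v\}$.
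5. Sort these runs by residue and first element, and merge overlapping runs.

By (1), the output is $A_v$. It has at most $|Z_v|\le k_v+\ell_v$ runs. Apart from visiting the children, the cost at $v$ is
$$O\big((1+k_v+\ell_v+k_h+\ell_h)\log(m^*+2)\big).$$
If $c$ is a light child of $v$, then $m_v\ge2m_c$. Each stimulus therefore contributes to at most $\log m^*$ of the numbers $\ell_v$. Summing over the tree gives the bound.

Each pair $(a_h,a_v)$ comes from an edge of the original network, so the Euclidean computations can be shared between copies. On a path, take the last neuron as the root. Then every $\ell_v$ is zero, which gives the second bound. ∎

## 4. Doubled Paths

On a doubled path we may use the label zero on non-self edges. Adding one to all these labels, and delaying the stimuli of the $i$th neuron by $i$, gives an equivalent instance with positive labels. We build paths by appending one neuron at a time.

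**Lemma 4.1.** *Suppose that the firing set of the last neuron is a run of step $g$ with $L$ elements, starting at $z$. With one doubled edge and one stimulus, we can append a neuron whose firing set is the run of step $g$ with $2L$ elements starting at $z$.*

*Proof.* Use the labels $0$ and $gL$, the self-label $g$, and a stimulus at time $z$. Exactly one of the two edges delivers an input at each time of the longer run, and neither does at any other time. After time $z$, the self-edge supplies the second input along the run. ∎

We reserve even times for a clock and odd times for data. The **signal** of a neuron is the function $x:\mathbb Z\to\{0,1\}$ with $x(t)=1$ when the neuron fires at time $2t+1$. The neuron is **clocked on $[-D,T)$** if it fires at $2t$ for all $-D\le t<T$, and $x(t)=0$ for $t<0$. We write $\operatorname{maj}$ for the majority of three bits.

**Lemma 4.2.** *Let the last neuron have signal $x$ and be clocked on $[-D,T)$. Append a neuron using edges with labels $2d$ and $2d'$, where $0\le d,d'\le D$, and give it no stimuli at negative times. It is clocked on $[-D+\max(d,d'),T)$. For $t<T$, except at its stimuli, its signal $z$ satisfies the following:*

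- *With self-label $1$: $z(t)=x(t-d)\vee x(t-d')$.*
- *With self-label $2a$: $z(t)=\operatorname{maj}(x(t-d),x(t-d'),z(t-a))$.*
- *With self-label $2T$: $z(t)=x(t-d)\wedge x(t-d')$.*

*Proof.* Both edges deliver an input at the stated even times, and neither does at a negative odd time. With self-label $1$, the clock supplies one input at every odd time $2t+1$ with $0\le t<T$. This proves the first formula. The second is the firing rule. The third follows from it because $z(t-T)=0$. ∎

We call these an **OR stage**, a **memory stage of period $a$**, and an **AND stage**, with **shifts** $d,d'$.

**Theorem 4.3.** *Prediction belongs to PSPACE for acyclic networks, and it is PSPACE-complete on paths with all edges doubled.*

*Proof.* To decide whether $v$ fires at $t$, answer no if $t$ precedes all stimuli and yes if $(v,t)$ is a stimulus. Otherwise, count recursively the inputs arriving on non-self edges. Answer yes if there are at least two and no if there are none. If there is exactly one, replace $t$ by $t-a_v$ and repeat. The recursion depth is at most the number of neurons, so this uses polynomial space.

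In a subset-sum game, we are given pairs $\{u_i,v_i\}$ of natural numbers for $1\le i\le k$ and a target $z$, all in binary. Two players alternately choose one number from each pair, in the order $i=k,\dots,1$. The existential player wins if the sum is $z$. Deciding the winner is PSPACE-complete [5, Lemma 2].

Put $D=\sum_i\max(u_i,v_i)$ and $T=z+1$. Start with a stimulus at $-2D$ and apply Lemma 4.1 with $g=2$ until the run has at least $D+T$ elements. Give the last neuron an extra stimulus at time $1$. This causes no further firing of that neuron, which is now clocked on $[-D,T)$ and has a signal $x_0$ supported on $\{0\}$.

For $i=1,\dots,k$, append a stage with shifts $u_i,v_i$. Use OR if pair $i$ belongs to the existential player and AND otherwise. By induction, for $t<T$, we have $x_i(t)=1$ exactly when that player can force the choices from pairs $i,\dots,1$ to sum to $t$. The last neuron thus fires at $2z+1$ exactly when the existential player wins. The construction takes polynomial time. ∎

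## 5. The Cost of a Doubled Edge

Theorem 3.2 pays a factor of two for each doubled edge. To match this, we must examine $2^n$ cases while spending almost all doubled edges on the length of the clock. We name the cases by their residues and evaluate a whole layer of a formula with one neuron.

### 5.1. Residue Formulas

Given $n$, put $K=\lceil n^{1/3}\rceil$ and $b=\lceil n/K\rceil$. By Bertrand's postulate, we can choose primes $p_j\in(2^{b+j-1},2^{b+j}]$ for $1\le j\le K$. With $P=p_1\cdots p_K$, we have
$$p_K\le2^{O(n^{2/3})},\qquad 2^n\le P\le2^{n+O(n^{2/3})}.$$
A **test** is a condition on an integer $\tau$ of the form $\tau\bmod p_j\in R$, where $R\subseteq\{0,\dots,p_j-1\}$. A **residue formula** is a formula with binary AND and OR gates whose leaves are tests.

**Proposition 5.1.** *Fix a rational $\gamma>0$, and let $\Phi$ be a residue formula of depth $h=o(n)$. For large $n$, we can construct in time $2^{n/(1+\gamma)+o(n)}$ a doubled path with stimuli such that*
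$$N=2^{n/(1+\gamma)+o(n)},\qquad r\le\gamma\log N,\qquad B=O(n).$$
*The construction also gives an integer $Q$ and neurons $v,v'$ with the following properties for $0\le\tau<P$:*

1. *$v$ fires at $2Q(\tau+1)-1$ if and only if $\Phi(\tau)$ holds.*
2. *$v'$ fires at that time if and only if $\Phi(\tau')$ holds for some $0\le\tau'\le\tau$.*

*Proof.* Using $G=G\wedge G=G\vee G$, rewrite $\Phi$ as a complete binary tree of depth $2h$ with alternating AND and OR layers. Number its leaves $0,\dots,4^h-1$ from left to right. Add $4^h$ further leaves whose tests are always true. Put $H=K+2h+1$ and $Q=2^H$. For $0\le w<Q$, **track $w$** of a signal $x$ is the sequence
$$x^w(\tau)=x(Q\tau+Q-1-w),\qquad 0\le\tau<P.$$
We assign track $w$ to leaf $\lfloor w/2^K\rfloor$.

*The clock.* Let $\mu\le n$ be an integer chosen below. Stimulate the first neuron at $2^\mu$ consecutive times starting at $-2Q$. Apply Lemma 4.1 with $g=1$ until the firing set contains $[-2Q,2QP)$.

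Append a neuron by a single edge of label zero, with self-label $2Q$. Within this interval, each of its stimuli repeats with period $2Q$, and it has no other firings. Stimulate all even times in $[-2Q,0)$. If the leaf of track $w$ tests the prime $p_j$, stimulate that track at $\tau=0$ exactly when the binary digit of weight $2^{j-1}$ in $w$ is zero. This neuron is clocked on $[-Q,QP)$, and each of its tracks is constant.

We now append stages $s=1,\dots,H$, where stage $s$ has shifts $0$ and $2^{s-1}$. The shifts sum to less than $Q$, so Lemma 4.2 applies throughout with $T=QP$. After stage $s$ we follow only the tracks $w$ divisible by $2^s$. Such a track receives tracks $w$ and $w+2^{s-1}$ of the preceding neuron, at the same $\tau$.

*The tests.* For $s\le K$, use a memory stage of period $p_sQ$. Consider a leaf with test $\tau\bmod p_j\in R$. At stage $j$, stimulate each followed track of this leaf at every $\tau\in R$. Its tracks get no stimuli at the other stages.

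For $s<j$, the two inputs of a followed track are the same constant, since their numbers have the same digit of weight $2^{j-1}$. The output is that constant, whatever the self-edge carries. For $s=j$, the inputs are $1$ and $0$, so
$$x^w(\tau)=[\tau\in R]\vee x^w(\tau-p_j),$$
with value zero at negative arguments. Hence the track equals the test. For $j<s\le K$, both inputs equal the test, and so does the output. After stage $K$, track $2^Ku$ therefore carries the test of leaf $u$.

*The formula.* The next $2h$ stages are AND and OR stages, following the layers of $\Phi$. Call the resulting neuron $v$. Its track $0$ is $\Phi$, and its track $Q/2$ is constantly one. The last stage, which gives $v'$, is a memory stage of period $Q$. Its track $0$ satisfies $x^0(\tau)=\Phi(\tau)\vee x^0(\tau-1)$. This proves both properties.

*The size.* The number of doubled edges is
$$r=\lceil\log(2Q(P+1))\rceil-\mu+H=n-\mu+E,$$
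where $E=O(h+n^{2/3})$ does not depend on $\mu$. Moreover, $2^\mu\le N\le2^\mu+O(r+Qp_K)$, and all labels and times are $O(QP)$ in absolute value. Take $\mu=\lceil(n+E)/(1+\gamma)\rceil$, which is at most $n$ for large $n$. Then $r\le\gamma\mu\le\gamma\log N$. The primes can be found by trial division in time $2^{o(n)}$, and the remaining bounds follow. ∎

### 5.2. Lower Bounds for Reconstruction and Prediction

When $r\le\gamma\log N$ and $B=O(\log N)$, Theorem 3.2 takes time $N^{1+\gamma+o(1)}$. We first show that its output can require this much room.

**Theorem 5.2.** *For every rational $\gamma>0$, there are doubled paths with stimuli, with $N\to\infty$, $r\le\gamma\log N$ and $B=O(\log N)$, in which the firing set of some neuron requires $N^{1+\gamma-o(1)}$ runs. This holds even if the runs may overlap and have arbitrary steps.*

*Proof.* Behrend [11] showed that $\{0,\dots,L-1\}$ has a subset of size $L2^{-O(\sqrt{\log L})}$ containing no nonconstant three-term arithmetic progression. Choose such sets $R_j\subseteq[0,p_j/2)$. Apply Proposition 5.1 to
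$$\Phi(\tau)=\bigwedge_{j=1}^K[\tau\bmod p_j\in R_j],$$
which has depth $\lceil\log K\rceil$. By the Chinese remainder theorem, $\Phi$ has $\prod_j|R_j|\ge2^{n-O(n^{2/3})}$ solutions in $[0,P)$.

Suppose that three solutions satisfy $\tau_1+\tau_3=2\tau_2$. Their residues modulo $p_j$ lie in $[0,p_j/2)$, so they satisfy the same equation over the integers and must coincide. This holds for every $j$, and hence $\tau_1=\tau_2=\tau_3$.

A run contained in $A_v$ meets $\{2Q(\tau+1)-1:0\le\tau<P\}$ in a progression, so it accounts for at most two solutions. At least $2^{n-o(n)}=N^{1+\gamma-o(1)}$ runs are needed. ∎

Since a pyramid contributes at most one run to a neuron, the bound also applies to descriptions by lists of pyramids.

**Theorem 5.3.** *Suppose that, for some rational $\gamma>0$ and some $\varepsilon>0$, prediction on doubled paths with $r\le\gamma\log N$ takes time $N^{1+\gamma-\varepsilon}B^{O(1)}$. Then there is $\delta>0$ such that satisfiability of formulas on $n$ variables, with binary AND and OR gates, literals at the leaves and depth $o(n)$, can be decided in time $O(2^{(1-\delta)n})$.*

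*The same conclusion holds if prediction on all doubled paths takes time $\beta^r(NB)^{O(1)}$ for some $1\le\beta<2$.*

*Proof.* Split the variables into $K$ groups of size at most $b$. Let $\tau$ assign to group $j$ the lowest binary digits of $\tau\bmod p_j$. Every assignment arises from some $\tau\in[0,P)$, and every literal becomes a test.

By Proposition 5.1, the formula is satisfiable exactly when $v'$ fires at $2QP-1$. Constructing and solving this instance takes time
$$2^{n/(1+\gamma)+o(n)}+2^{n-\varepsilon n/(1+\gamma)+o(n)}.$$
Any positive $\delta<\min(\gamma,\varepsilon)/(1+\gamma)$ works. For the last assertion, $\beta^rN^C\le N^{C+\gamma\log\beta}$, and this exponent is below $1+\gamma$ when $\gamma$ is large. ∎

**Remark 5.4.** The hardness of satisfiability in sublinear depth was proposed as a basis for lower bounds by Abboud, Hansen, Vassilevska Williams and Williams [12]. We do not assume the Exponential Time Hypothesis or its strong form, whose refutation has been reported in recent preprints [13]. Those hypotheses concern clauses of bounded width. We know of no comparable algorithm for the formulas in Theorem 5.3, and none of our other results depends on their hardness.

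## 6. Doubled Cycles

On a cycle, a fixed set of neurons can be used repeatedly. The difficulty is that a stage acts on all tracks at once and leaves unwanted values on many of them. On a path we could ignore these values, but on a cycle they come back. We erase them using masks, which we generate from a source that sustains itself.

### 6.1. Registers

We first work with abstract signals $\mathbb Z\to\{0,1\}$. In this section, a **stage** from $x$ to $z$ is one of the relations
$$z(t)=x(t)\vee x(t+\delta),\tag{2}$$
$$z(t)=\operatorname{maj}\big(x(t),x(t+\delta),z(t-a)\big),\tag{3}$$
required for all $t\in\mathbb Z$. Relation (3) may have several solutions. We specify the one we want, and the stimuli will later select it.

Fix $k$, and put
$$\mathcal R=\{2,4,\dots,2^k\},\qquad W=2^k,\qquad c=100W,\qquad M=1000W.$$
The elements of $\mathcal R$ are the **registers**. A nonzero difference of two registers determines both of them.

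**Track $p$** now means $p+2M\mathbb Z$, with content $x_p(\tau)=x(p+2M\tau)$. The **work zone** is $[-10W,10W]+2M\mathbb Z$, and we name its tracks by their representatives in $[-10W,10W]$. The **source** is $c+M\mathbb Z$. A signal is **tame** if, outside the work zone, it is the indicator of $J+M\mathbb Z$ for a set $J$ with
$$c\in J\subseteq c+[-5W,5W].$$
It is **clean** if, in addition, it vanishes outside the source and the register tracks.

**Lemma 6.1 (Setting a track).** *Let $x$ be tame and $|p|\le10W$. Suppose that $c+q-p\notin J$ for every nonconstant track $q\ne p$. Then two stages, depending only on $p$, make track $p$ constantly one and change nothing else.*

*Proof.* Let $z$ be the desired signal, and put $\delta=c-p\in[90W,110W]$. The first stage is $y(t)=x(t)\vee x(t+\delta)$. We claim that
$$z(t)=\operatorname{maj}\big(y(t),y(t-\delta),z(t-2M)\big).$$
If $x(t)=1$, then the first two arguments are one. If $t$ is on track $p$, then $t+\delta$ is in the source, so the first and third arguments are one.

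In the remaining case, $z(t)=0$, and the arguments are $x(t+\delta)$, $x(t-\delta)$ and $x(t-2M)$. Modulo $M$, differences of points in the support of $x$ lie in $[-115W,115W]$, whereas $2\delta\in[180W,220W]$. Thus the first two arguments are not both one.

If the third argument is one, then $t$ lies on a nonconstant track $q\ne p$, which must be in the work zone. Now $q+\delta=c+q-p$ lies in $[80W,120W]\setminus J$, and $q-\delta$ lies in $[-120W,-80W]$. The first two arguments are then both zero. In either case the majority is zero. ∎

**Lemma 6.2 (Intersecting tracks).** *Let $x$ be tame and $|\delta|\le5W$. The tame signal*
$$z(t)=\big(x(t)\wedge x(t+\delta)\big)\vee[t\in c+M\mathbb Z]$$
*satisfies (3) with $a=M$.*

*Proof.* If $t$ is in the work zone, then $z(t-M)=0$, and the claim holds.

If $t\in c+[-5W,5W]+M\mathbb Z$, then $z(t-M)=z(t)$ and $x(t)\wedge x(t+\delta)\le z(t)\le x(t)$. The majority therefore equals $z(t)$.

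For all other $t$, we have $x(t)=z(t)=0$. If $z(t-M)=1$, then $t-M$ is in the work zone, which forces $x(t+\delta)=0$. The majority is again zero. ∎

A clean signal **stores** a sequence $X:\mathbb Z\to\{0,1\}^s$ if its first $s$ register tracks contain the coordinates of $X$ and its other register tracks vanish.

**Proposition 6.3.** *Let $F:(\{0,1\}^s)^3\to\{0,1\}^s$ have coordinates that are ORs of nonempty ANDs of input bits, and let $k=2s+2$. There is a finite sequence of stages, depending only on $F$, that takes the clean signal storing any $X$ to the clean signal storing*
$$\tau\mapsto F\big(X(\tau-1),X(\tau),X(\tau+1)\big).$$
*All stages have $|\delta|<3M$, and those of type (3) have $a\in\{M,2M\}$.*

*Proof.* We construct three operations.

*Filtering.* Suppose that $x$ is tame, $J\subseteq c+[-W,W]$, and all nonzero work tracks lie in $[-W,2W]$. Given $\mathcal R'\subseteq\mathcal R$, set each track of $\mathcal R'+5W$ to one. Lemma 6.1 applies because $q-p\le-3W$ for every nonconstant track $q$. Then apply Lemma 6.2 with $\delta=5W$. In the work zone, exactly the contents of $\mathcal R'$ survive. Outside it, only the source survives. The result is clean. In particular, we can erase any register.

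*OR.* Let $x$ be clean, let $\rho\ne\sigma$ be registers, and let $e\in\{-1,0,1\}$. Apply (2) with $\delta=\sigma-\rho+2Me$. The content of $\rho$ becomes $x_\rho(\tau)\vee x_\sigma(\tau+e)$. For any other register $\kappa$, the number $\kappa+\sigma-\rho$ is not a register, so the content of $\kappa$ is unchanged. The nonzero work tracks lie in $[-W,2W]$, and $J=\{c,c+\rho-\sigma\}$. Filtering with $\mathcal R'=\mathcal R$ makes the signal clean.

*AND.* Let $x$ be clean, let $\rho\ne\sigma$ be registers, and put $\delta=\sigma-\rho$. For each register $\kappa\ne\rho$, set track $\kappa+\delta$ to one. None of these tracks is a register, and Lemma 6.1 applies because $J=\{c\}$. Apply Lemma 6.2 with this $\delta$, and then filter. The content of $\rho$ becomes $x_\rho\wedge x_\sigma$, and the other registers are unchanged.

An OR into an erased register is a copy. We can therefore evaluate each conjunction of $F$ in two scratch registers and accumulate the results in $s$ output registers. Finally, erase the inputs, copy the outputs into them, and erase the other registers. ∎

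### 6.2. Closing the Cycle

**Theorem 6.4.** *There is a fixed $l$ such that prediction on the doubled cycle with $l$ neurons is EXPTIME-complete, where the input consists of the labels, the stimuli and the query. It can be solved in time $2^{O(B)}$, and no algorithm solves it in time $2^{o(m+B)}$.*

*Proof.* Direct simulation gives the upper bound.

For the lower bound, fix a language decidable in time $2^{O(n)}$ that is EXPTIME-complete and is not decidable in time $2^{o(n)}$. One such language is the disjoint union of a padded EXPTIME-complete language and a language supplied by the time hierarchy theorem [14]. Fix a one-tape machine that decides it within $T=2^{Cn}$ steps on words of length $n\ge1$. We may assume that, on acceptance, the machine returns to its starting cell, blanks it, and stays there in an accepting state.

*The computation as a sequence.* Write configurations over the usual alphabet $\Gamma$ of tape symbols and state–symbol pairs, with blank $\square$ and local update rule $f:\Gamma^3\to\Gamma$. Add two markers $\triangleleft$ and $\triangleright$. On input $w$, row zero is $\triangleleft\,\square\,w\,\square\,\triangleright$ in cells $1,\dots,n+4$, with the head on the first letter of $w$. All other cells are empty.

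In each step, the markers move one cell outward and leave blanks behind. A cell holding a symbol of $\Gamma$ is updated by $f$, with neighboring markers read as blanks. The head never reaches a marker, so this simulates the machine.

Encode a cell by one bit for each symbol or marker, with all bits zero for an empty cell. The rules above give a map $F$ of the form required in Proposition 6.3. Let $X^0$ encode row zero. For an even integer $L$ chosen below, put $X(\tau)=0$ for $\tau\le0$ and
$$X(\tau)=X^0(\tau)\vee F\big(X(\tau-L-1),X(\tau-L),X(\tau-L+1)\big)\tag{4}$$
for $\tau>0$. Since $F(0,0,0)=0$, equation (4) holds for all $\tau$.

Row $i$ occupies cells $1-i,\dots,n+4+i$. If $L\ge4(T+n+4)$, induction on $\tau$ shows that $X(iL+j)$ encodes cell $j$ of row $i$ for $0\le i\le T$ and $-L/2\le j<L/2$. One specified bit of $X(TL+3)$ therefore records acceptance.

*One turn of the cycle.* Let $x^{(0)}$ be the clean signal storing $X$. Apply the stages of Proposition 6.3, followed by (2) with $\delta=-5W$. The nonzero work tracks now lie in $\mathcal R\cup(\mathcal R+5W)$, and $J=\{c,c+5W\}$.

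Set every track $p\in\mathcal R+5W$ to one. Lemma 6.1 applies because $q-p\notin\{0,5W\}$ for each nonconstant track $q\ne p$. Denote all the successive signals by $x^{(0)},\dots,x^{(l-1)}$, and put $y=x^{(l-1)}$. The number $l$ depends only on the machine. Take $L=4(T+n+l+4)$.

We claim that
$$x^{(0)}(t)=\operatorname{maj}\big(y(t-2ML),\ y(t+5W-4Ml),\ x^{(0)}(t-M)\big),\tag{5}$$
except at the nonzero bits of $X^0$, where the left side is one. There are three cases.

- On a register track, the last two arguments are one and zero, so (5) is (4).
- On the source, the last two arguments are both one.
- Elsewhere, the left side is zero. The signal $y$ is supported on the tracks of $\mathcal R\cup(\mathcal R+5W)$ and on $\{c,c+5W\}+M\mathbb Z$, so the first two arguments cannot both be one. If the third is one, then $t$ lies on a track of $\mathcal R+M$, and the first two are zero.

*The labels.* Number the neurons $0,\dots,l-1$, and define their intended firing sets by
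$$\widehat A_i=2\mathbb Z\cup\{2(t+3Mi)+1:x^{(i)}(t)=1\}.$$
For $i\ge1$, let $\delta$ be the shift of the $i$th stage. Give the two edges into neuron $i$ the labels $6M$ and $6M-2\delta$. Its self-label is $1$ for a stage of type (2) and $2a$ for a stage of type (3). Neuron $0$ has self-label $2M$. The edges from neuron $l-1$ to neuron $0$ are a **long edge** and a **short edge**, with labels
$$4ML-6M(l-1)\qquad\text{and}\qquad 8Ml-10W-6M(l-1).$$
All labels are positive, all non-self labels are even, and only the long label depends on the input. By (2), (3) and (5), the sets $\widehat A_i$ obey the firing rule at every integer time, with the nonzero bits of $X^0$ as stimuli.

*The stimuli.* Choose $D=O(n)$ larger than every label except the long one, and larger than the times of the nonzero bits of $X^0$. Stimulate neuron $i$ at all times of $\widehat A_i\cap[0,D)$. We show by induction on time that
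$$A_i=\widehat A_i\cap[0,\infty).$$

The firing rule is monotone, so no firing occurs outside the intended sets. Every intended firing in $[0,D)$ is a stimulus. Consider an intended firing at a time at least $D$. If $i\ge1$, all its inputs originate at nonnegative times, so it occurs.

If $i=0$ and the firing is at an even time or belongs to the source, then the short edge and the self-edge supply two inputs from nonnegative times. Otherwise it belongs to a register. The short edge supplies one input, and the long edge carries a nonzero register bit of $y$. Since $X(\tau)=0$ for $\tau\le0$, the register contents of $y$ vanish for $\tau<0$. This second input therefore also originates at a nonnegative time. The induction is complete.

Acceptance of $w$ is now equivalent to one specified firing of neuron $0$. The instance is constructed in polynomial time and has $m\le lD=O(n)$ and $B=O(n)$. Both lower bounds follow from the choice of language. ∎

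**Remark 6.5.** This cycle has the constant rank $l+1$. Thus Theorem 3.2 becomes false without acyclicity, even if $2^r$ is replaced by an arbitrary function of $r$ and any polynomial dependence on $N$ and $B$ is allowed.

## 7. Conclusions

The quadratic bound of [1] for predicting a firing can be lowered to a nearly linear one on all oriented trees, with arbitrary delays. Each further edge in an acyclic network costs essentially a factor of two. Doubled paths show that this factor is necessary for reconstruction by runs or pyramids. It is also necessary for prediction, provided that formula satisfiability is hard in the sense of Theorem 5.3. In particular, the exponent two returns when $\log N$ edges of a path may be doubled. With feedback, one fixed doubled cycle requires exponential time, without any complexity assumption.

Our lower bounds use parallel edges and unbounded delays, and they make no claim about networks with unit delays. We have not tried to minimize the number $l$ in Theorem 6.4. It would be interesting to find the shortest doubled cycle on which prediction is hard.
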